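# On the stability of optimal completions of incomplete pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The completion of an incomplete pairwise comparison matrix with the least Perron eigenvalue is known to be unique exactly when the graph of the known comparisons is connected. We prove a quantitative form of this theorem. For $n\ge3$ objects and a connected graph of algebraic connectivity $\mu$, the eigenvalue of every completion exceeds the optimal value $\lambda^*$ by at least $3\mu/\big(n(\lambda^*-n+\sqrt{3n})^2\big)$ times its squared logarithmic distance from the optimal completion. The constant is best possible whenever a consistent completion exists. For every connected, non-complete graph we also determine the order of the worst-case constant as inconsistency grows. It is $1$, $1/\lambda^*$ or $1/\lambda^{*2}$, according to a simple condition on cycles. The proofs rest on a strong convexity property of the Perron eigenvalue. For connected graphs, they also yield Lipschitz dependence on data of bounded inconsistency and linear convergence of the method of cyclic coordinates.

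**Keywords:** Multiple criteria analysis, Incomplete pairwise comparison matrix, Perron eigenvalue, Strong convexity, Algebraic connectivity

## 1 Introduction

In multi-attribute decision making, the weights of $n$ objects are commonly inferred from judgements about two objects at a time. These form a pairwise comparison matrix $\mathbf A=[a_{ij}]$, where $a_{ij}>0$ and $a_{ij}a_{ji}=1$ [23]. The matrix is *consistent* if $a_{ij}=w_i/w_j$ for some positive vector $\mathbf w$. We assume $n\ge3$ throughout.

The **Eigenvector Method** (*EM*) [23] takes the Perron vector of $\mathbf A$ as the weight vector. Inconsistency is measured by $\lambda_{max}(\mathbf A)-n$, which vanishes only for consistent matrices. The **Logarithmic Least Squares Method** (*LLSM*) [9] minimizes the sum of the squares of $\log a_{ij}-\log(w_i/w_j)$.

Some judgements may be unavailable [14]. Shiraishi, Obata and Daigo [24] proposed to collect the missing entries in a vector $\mathbf x$ and solve

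$$\min_{\mathbf x>\mathbf 0}\lambda_{max}(\mathbf A(\mathbf x)).\tag{1}$$

Bozóki, Fülöp and Rónyai [7, Theorem 2] proved that the solution is unique if and only if the graph $G$ of the known comparisons is connected. The same criterion was later obtained for the lexicographically optimal completion [3], and the recent survey [11] records it in this qualitative form. The underlying convexity goes back to Kingman [17] and Aupetit and Genest [6]. The case of equality in Kingman's theorem was settled by Nussbaum [21]; see also Altenberg [4]. Problem (1) has also been studied with Newton's method [1] and under interval constraints [2, 25].

Uniqueness does not say how far a nearly optimal completion can be from the optimal one. To our knowledge, no global bound of this kind is available for (1). Put

$$\theta(\lambda)=\lambda-n+\sqrt{3n}.$$

The first main result of the paper (Theorem 2, Section 3) is the following. If $G$ is connected, $\mathbf x^*$ solves (1) and $\lambda^*$ is the optimal value, then for every $\mathbf x>\mathbf 0$

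$$\lambda_{max}(\mathbf A(\mathbf x))-\lambda^*\ \ge\ \frac{3\mu(G)}{n\,\theta(\lambda^*)^2}\sum_h\log^2\frac{x_h}{x_h^*},\tag{2}$$

where $\mu(G)$ is the algebraic connectivity of $G$. The constant is best possible when $\lambda^*=n$. There are versions for a single missing entry, for convex constraints on the logarithms, and for disconnected graphs. They follow from a sharpening of Kingman's convexity for reciprocal matrices (Theorem 1): in logarithmic coordinates, $\theta(\lambda_{max})^3$ is strongly convex modulo diagonal similarity, with modulus $18$ for every $n$.

The second main result (Theorem 3) determines, for each connected, non-complete graph, how fast the best constant in (2) can deteriorate as $\lambda^*$ grows. Exactly three orders occur.

In Section 4 we bound the sensitivity of the optimal completion and its distance from the *LLSM* completion. Section 5 gives a stopping rule and a convergence rate for the algorithm of [7]. Section 6 contains an example and an error bound for van Uden's rule when the missing pairs are disjoint.

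## 2 Incomplete matrices and their graphs

### 2.1 Logarithmic coordinates

Let $\mathcal S$ be the space of real skew-symmetric $n\times n$ matrices, with $\langle b,b'\rangle=\sum_{i<j}b_{ij}b'_{ij}$ and the associated norm $\|\cdot\|$. We write $\exp[b]$ and $\cosh[b]$ for the entrywise functions. The pairwise comparison matrices are the matrices $\exp[b]$ with $b\in\mathcal S$. The Perron eigenvalue $\lambda(b)$ of $\exp[b]$ is simple, hence real-analytic in $b$.

For $z\in\mathbb R^n$ put $\nabla z=[z_i-z_j]$. Subtracting $\nabla z$ amounts to a diagonal similarity, so $\lambda(b-\nabla z)=\lambda(b)$. Define

$$\|b\|_c^2=\min_z\|b-\nabla z\|^2=\|b\|^2-\frac1n\sum_i\Big(\sum_jb_{ij}\Big)^2.\tag{3}$$

The minimum is attained at the vector of row means. The bilinear form of this seminorm is denoted by $\langle\cdot,\cdot\rangle_c$.

Consider an incomplete matrix $\mathbf A$ with $d\ge1$ missing pairs. Let $r\in\mathcal S$ have the entry $\log a_{ij}$ where $a_{ij}$ is known, and $0$ elsewhere. Let $W\subseteq\mathcal S$ consist of the matrices supported on the missing pairs. Then (1) is the minimization of

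$$f(y)=\lambda(r+y),\qquad y\in W.$$

### 2.2 Graph representation

The graph $G=(V,E)$ has $V=\{1,\dots,n\}$, and its edges are the known pairs. Let $s$ be the number of its components and $0=\mu_1\le\dots\le\mu_n$ the eigenvalues of its Laplacian $\mathbf L$. Put $\mu(G)=\mu_{s+1}>0$, with $\mu(G)=n$ if $E=\emptyset$. For connected $G$ this is the algebraic connectivity [12]. In that case the effective resistance [18] between $k\ne l$ is defined by

$$1/R_{kl}=\min\Big\{\sum_{\{i,j\}\in E}(z_i-z_j)^2:\ z_k-z_l=1\Big\}.$$

The subspace $W_0=\{y\in W:\|y\|_c=0\}$ consists of the matrices $\nabla z$ with $z$ constant on each component. Its dimension is $s-1$.

**Lemma 1.** *For every $y\in W$,*

$$\|y\|_c^2\ge\frac{\mu(G)}n\operatorname{dist}(y,W_0)^2.\tag{4}$$

*If $G$ is connected and $\{k,l\}$ is missing, then*

$$\|y\|_c^2\ge\frac{y_{kl}^2}{1+R_{kl}}.\tag{5}$$

*For connected $G$, each inequality is an equality for some $y\ne0$.*

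**Proof of Lemma 1:** Let $\mathbf N$ be the oriented $n\times d$ incidence matrix of the complement of $G$. By (3), the form $\|y\|_c^2$ on $W$ has the matrix $\mathbf I-\mathbf N^T\mathbf N/n$. With $\mathbf J$ the all-ones matrix, $\mathbf N\mathbf N^T=n\mathbf I-\mathbf J-\mathbf L$. Its eigenvalues are $0$ and the numbers $n-\mu_i\ge0$, $i\ge2$.

Hence every eigenvalue of the form is $1$ or $\mu_i/n$ with $i\ge2$, and each such $\mu_i/n<1$ occurs. This proves (4). Since $\mathbf N\ne\mathbf 0$, we have $\mu_2<n$, which gives the case of equality for connected $G$.

For (5), take any $z$ and put $t=z_k-z_l$, $R=R_{kl}$. Then

$$\|y-\nabla z\|^2\ge t^2/R+(y_{kl}-t)^2\ge y_{kl}^2/(1+R).$$

Equality holds if $z$ is a minimizing potential scaled to $t=R/(1+R)$, $y_{kl}=1$, and $y$ agrees with $\nabla z$ on the other missing pairs. $\square$

## 3 Quantitative uniqueness for the Eigenvector Method

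### 3.1 Strong convexity of the Perron eigenvalue

Let $\rho$ denote the largest eigenvalue of a symmetric matrix. We start from the known scaling that makes the left and right Perron vectors equal; compare [13, 5].

**Lemma 2.** *Let $w$ and $v$ be positive right and left Perron vectors of $\exp[b]$ with $v^Tw=1$. Put $u_i=\sqrt{v_iw_i}$, $\hat z_i=\frac12\log(w_i/v_i)$ and $\hat b=b-\nabla\hat z$. Then $\sum_iu_i^2=1$,*

$$\sum_ju_j\cosh\hat b_{ij}=\lambda(b)u_i,\qquad\sum_ju_j\sinh\hat b_{ij}=0,\tag{6}$$

*and*

$$\lambda(b)=\rho(\cosh[\hat b])=\min_z\rho(\cosh[b-\nabla z]).\tag{7}$$

**Proof of Lemma 2:** With $\mathbf D=\operatorname{diag}(e^{\hat z_i})$ we have $\exp[\hat b]=\mathbf D^{-1}\exp[b]\mathbf D$ and $u=\mathbf D^{-1}w=\mathbf Dv$. Thus $u$ is a Perron vector of both $\exp[\hat b]$ and its transpose $\exp[-\hat b]$. Adding and subtracting the two equations gives (6). Since $u$ is positive, $\rho(\cosh[\hat b])=\lambda(b)$.

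If $p$ is a unit Perron vector of $\exp[b']$, then

$$\lambda(b')=p^T\exp[b']p=p^T\cosh[b']p\le\rho(\cosh[b']).$$

Apply this to $b'=b-\nabla z$. $\square$

For a given $b$ we keep this notation and write

$$\lambda=\lambda(b),\quad T=\lambda-n,\quad\sigma=\sum_iu_i,\quad q_i=\frac{\lambda u_i}\sigma,\quad Q=\sum_iq_i^2.$$

Equation (6) gives $\lambda u_i\ge\sigma$. Therefore

$$\sum_iq_i=\lambda,\qquad1\le q_i\le1+T,\qquad u_iu_j=\frac{q_iq_j}Q,\qquad Q\ge\frac{\lambda^2}n\ge n.\tag{8}$$

The next lemma uses reciprocity to show that $u$ cannot concentrate on fewer than three objects.

**Lemma 3.** *We have $u_k^2\le1/3$ for every $k$, and $Q\le\theta(\lambda)^2/3$.*

**Proof of Lemma 3:** Let $\nu=\lambda-1\ge n-1$. Define $P_{ii}=0$, and $P_{ij}=e^{\hat b_{ij}}u_j/(\nu u_i)$ for $i\ne j$. Since $u$ is a right and left Perron vector, $P$ is stochastic with stationary distribution $(u_i^2)$. By reciprocity, $P_{ij}P_{ji}=\nu^{-2}$ for $i\ne j$.

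Let $X_0,X_1,X_2$ be consecutive states of the stationary chain, and put $p=u_k^2$. Consecutive states differ, and $\Pr(X_0=X_2=k)=p(n-1)/\nu^2$. Hence $k$ occurs among the three states with probability $3p-p(n-1)/\nu^2$. The disjoint event $\{X_0=X_2\ne k,\ X_1\ne k\}$ has probability $(1-p)(n-2)/\nu^2$. These two probabilities add up to at most $1$, so

$$p\le\frac{\nu^2-n+2}{3\nu^2-2n+3}\le\frac13.$$

The last inequality is equivalent to $n\ge3$.

It follows that $\max_iq_i\le\sqrt{Q/3}$. By (8),

$$Q=\lambda+\sum_iq_i(q_i-1)\le n+T+T\sqrt{Q/3}.$$

If $\sqrt Q>\sqrt n+T/\sqrt3$, then

$$\sqrt Q\big(\sqrt Q-T/\sqrt3\big)>n+T\sqrt{n/3}\ge n+T,$$

a contradiction. Thus $\sqrt Q\le\sqrt n+T/\sqrt3=\theta(\lambda)/\sqrt3$. $\square$

**Theorem 1.** *Let $g(b)$ be the gradient of $\lambda$ at $b$. For all $b,\delta\in\mathcal S$,*

$$\lambda(b+\delta)\ \ge\ \lambda(b)+\langle g(b),\delta\rangle+\frac{3}{\theta(\lambda(b))^2}\,\|\delta\|_c^2.\tag{9}$$

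*Moreover, the second derivative of $\theta(\lambda)^3$ in the direction $\delta$ is everywhere at least $18\|\delta\|_c^2$.*

**Proof of Theorem 1:** Put $g_{ij}=2u_iu_j\sinh\hat b_{ij}$. By (6), $g$ has zero row sums, so $\langle g,\nabla z\rangle=0$ for every $z$. By (7), there is an $\eta=\delta-\nabla z$ such that

$$\lambda(b+\delta)=\rho(\cosh[\hat b+\eta])\ge\sum_{i,j}u_iu_j\cosh(\hat b_{ij}+\eta_{ij}).$$

Since $\cosh''\ge1$, we have $\cosh(\beta+t)\ge\cosh\beta+t\sinh\beta+t^2/2$. Therefore

$$\lambda(b+\delta)\ge\lambda(b)+\langle g,\delta\rangle+\sum_{i<j}u_iu_j\eta_{ij}^2.\tag{10}$$

As $\lambda$ is differentiable, this shows that $g=g(b)$. By (8), the last sum is at least $\|\delta\|_c^2/Q$, and Lemma 3 gives (9).

Replacing $\delta$ by $t\delta$ and letting $t\to0$, we obtain $\lambda''\ge2\|\delta\|_c^2/Q$ along $\delta$. Hence

$$(\theta^3)''=3\theta^2\lambda''+6\theta(\lambda')^2\ge18\|\delta\|_c^2.\qquad\square$$

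**Remark 1.** The gradient can be written as $g_{ij}=v_iw_je^{b_{ij}}-v_jw_ie^{-b_{ij}}$, which is Harker's formula [15] in logarithmic coordinates. The case $b=0$ of (9) reads $\lambda(\delta)-n\ge\|\delta\|_c^2/n$. It also follows from Saaty's expression for $\lambda_{max}-n$ in terms of the errors $a_{ij}w_j/w_i$ [23]. Theorem 1 provides such an inequality at every base point.

We also need upper bounds on the Hessian $H_b$ of $\lambda$. Define the increasing function

$$\kappa(\lambda)=(1+4T)(1+T)(1+T+\lambda T),\qquad T=\lambda-n\ge0.$$

Note that $\kappa(n)=1$.

**Proposition 1.** *For all $b,\delta\in\mathcal S$,*

$$\frac2Q\|\delta\|_c^2\le H_b(\delta,\delta)\le\frac{2\kappa(\lambda)}Q\|\delta\|_c^2.\tag{11}$$

*If some $\eta=\delta-\nabla z$ vanishes wherever $\hat b_{ij}\ne0$, then*

$$H_b(\delta,\delta)\le\frac2Q\sum_{i<j}q_iq_j\eta_{ij}^2.\tag{12}$$

**Proof of Proposition 1:** The lower bound was proved above. Take any $\eta=\delta-\nabla z$ and put $S(t)=\cosh[\hat b+t\eta]$. By (7), $\lambda(b+t\delta)\le\rho(S(t))$, with equality at $t=0$. Thus $H_b(\delta,\delta)$ is at most the second derivative of $\rho(S(t))$ at $0$.

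Write $S,S',S''$ for the values at $0$. Let $u=u^{(1)},u^{(2)},\dots,u^{(n)}$ be orthonormal eigenvectors of $S$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. The perturbation formula for a simple eigenvalue [16, Chapter II] gives

$$H_b(\delta,\delta)\le u^TS''u+2\sum_{k\ge2}\frac{(u^{(k)T}S'u)^2}{\lambda-\lambda_k}.\tag{13}$$

Under the hypothesis of (12) we have $S'=0$ and $S''=[\eta_{ij}^2]$, so (12) follows.

In general, write $u^{(2)}_i=u_i\varphi_i$ and $\bar\varphi=\sum_iu_i\varphi_i/\sigma$. Then $\sum_i u_i^2\varphi_i=0$ and $\sum_i u_i^2\varphi_i^2=1$. Since $S_{ij}\ge1$,

$$\lambda-\lambda_2=\sum_{i<j}S_{ij}u_iu_j(\varphi_i-\varphi_j)^2\ge\sigma\sum_iu_i(\varphi_i-\bar\varphi)^2\ge\frac{\sigma}{u_{max}}=\frac\lambda{q_{max}}.$$

The identity $\sinh^2=(\cosh-1)(\cosh+1)$ and the Cauchy–Schwarz inequality give

$$(S'u)_i^2\le(\lambda u_i-\sigma)\sum_j(S_{ij}+1)u_j\eta_{ij}^2\le2\lambda\Big(1-\frac1{q_{max}}\Big)\sum_jS_{ij}u_iu_j\eta_{ij}^2.$$

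Summing over $i$, we see that the last term of (13) is at most $4(q_{max}-1)\,u^TS''u\le4T\,u^TS''u$.

Finally, $\sum_j(S_{ij}-1)q_j=\lambda(q_i-1)\le\lambda T$, and all terms of this sum are nonnegative. Hence $S_{ij}q_iq_j\le(1+T)(1+T+\lambda T)$, and

$$u^TS''u\le\frac2Q(1+T)(1+T+\lambda T)\|\eta\|^2.$$

Minimizing over $z$ proves (11). $\square$

At a consistent matrix, $Q=n$ and $g=0$. Thus $H_b(\delta,\delta)=\frac2n\|\delta\|_c^2$, and both constants of Theorem 1 are best possible there.

### 3.2 The uniqueness theorem

**Theorem 2.** *For every incomplete pairwise comparison matrix, $f$ attains its minimum $\lambda^*$. The set of minimizers is an $(s-1)$-dimensional affine set $Y^*=y^*+W_0$, and*

$$f(y)-\lambda^*\ \ge\ \frac{3\mu(G)}{n\,\theta(\lambda^*)^2}\operatorname{dist}(y,Y^*)^2\qquad(y\in W).\tag{14}$$

*If $G$ is connected, then the following also hold.*

*(a) For every missing pair $\{k,l\}$ and every $y\in W$,*

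$$f(y)-\lambda^*\ \ge\ \frac{3\,(y_{kl}-y^*_{kl})^2}{(1+R_{kl})\,\theta(\lambda^*)^2}.\tag{15}$$

*(b) If $\lambda^*=n$, the constants in (14) and (15) are best possible.*

*(c) On every nonempty closed convex set $K\subseteq W$, the function $f$ has a unique minimizer. Inequalities (14) and (15) hold for $y\in K$, with this minimizer and its value in place of $y^*$ and $\lambda^*$.*

**Proof of Theorem 2:** By (9) at $b=0$, we have $f(y)\ge n+\|r+y\|_c^2/n$. By (4), $f(y)\to\infty$ as $\operatorname{dist}(y,W_0)\to\infty$. Since $f$ is constant on the cosets of $W_0$, a minimizer $y^*$ exists. If $G$ is connected, then $W_0=\{0\}$ and a minimizer exists on $K$ as well.

In either case, $\langle g(r+y^*),y-y^*\rangle\ge0$ for every admissible $y$. Theorem 1 gives

$$f(y)-f(y^*)\ge\frac{3\|y-y^*\|_c^2}{\theta(f(y^*))^2}.$$

Lemma 1 now yields the description of $Y^*$, inequality (14), and parts (a) and (c).

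If $\lambda^*=n$, then $3/\theta(\lambda^*)^2=1/n$ and

$$f(y^*+t\delta)-n=t^2\|\delta\|_c^2/n+O(t^3).$$

Choosing $\delta$ extremal in Lemma 1 proves (b). $\square$

Theorem 2 contains Theorems 2 and 3 of [7]. Part (c) covers restrictions such as $1/9\le x_h\le9$, used in [2]. The following family shows that the dependence on $\lambda^*$ is needed.

**Example 1.** Let $C$ be an oriented cycle of length $m\ge3$ on vertices of $V$, and let $\Lambda=n+T\ge n$. Put $h=1+T/m$, and choose $\beta\ge0$ with

$$2(\cosh\beta-1)=\Lambda(1-1/h).$$

Let $b_{ij}=\beta=-b_{ji}$ on the arcs $(i,j)$ of $C$, and let all other entries be $0$. Take $q_i=h$ on $C$ and $q_i=1$ elsewhere.

Then $\sum_iq_i=\Lambda$. The $i$-th entry of $\exp[\pm b]q$ is $\Lambda$ off $C$, and $\Lambda+2h(\cosh\beta-1)=\Lambda h$ on $C$. Hence $\lambda(b)=\Lambda$, we may take $\hat b=b$, the vector $q$ is that of (8), and

$$Q=n+2T+T^2/m.$$

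The gradient $g(b)$ is supported on $C$. So if $C$ is a cycle of $G$, the data $r=b$ have the optimal completion $y^*=0$, with $\lambda^*=\Lambda$.

**Remark 2.** Take $m=3$. Then $Q\ge\theta(\Lambda)^2/6$, and $3Q/\theta(\Lambda)^2\to1$ as $\Lambda\to\infty$.

For $n\ge6$, let $\delta$ be a unit circulation around a triangle disjoint from $C$. Then $\|\delta\|_c=\|\delta\|$ and $\langle g,\delta\rangle=0$, and (12) gives $H_b(\delta,\delta)\le2\|\delta\|_c^2/Q$. Thus for $n\ge6$ the coefficient in (9) is within a factor $2$ of the best possible at every value of $\lambda$, and it is asymptotically exact as $\lambda\to\infty$. The same example shows that the exponent $3$ in Theorem 1 cannot be lowered for $n\ge6$, whatever positive constant replaces $18$.

For $n\ge5$, let $G$ have a single missing pair, disjoint from $C$. Then $\mu(G)=n-2$, and by (12) the best constant in (14) is at most $1/Q$. So at every value of $\lambda^*$, the constant in (14) is within a factor $2n/(n-2)$ of the best possible on this graph.

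### 3.3 The exact order for each graph

Let $G$ be connected and not complete. Define

$$\gamma(\mathbf A)=\inf_{y\ne y^*}\frac{f(y)-\lambda^*}{\|y-y^*\|^2},\qquad\gamma_G(\Lambda)=\inf\{\gamma(\mathbf A):\mathbf A\text{ has graph }G,\ \lambda^*\le\Lambda\}.$$

**Definition 1.** The *type* $\tau(G)$ is

- $0$, if $G$ is a tree or a cycle;
- $2$, if $G$ has a cycle $C$ such that the vertices outside $C$ include either two non-adjacent vertices or a vertex with no neighbour on $C$;
- $1$, otherwise.

For instance, $K_{3,3}$ and $K_4$ minus an edge have type $1$, while $K_n$ minus an edge has type $2$ for $n\ge5$.

**Theorem 3.** *There are constants $c_n,C_n>0$, depending only on $n$, such that for every connected, non-complete graph $G$ and every $\Lambda\ge n$,*

$$c_n\Lambda^{-\tau(G)}\le\gamma_G(\Lambda)\le C_n\Lambda^{-\tau(G)}.$$

The lower bound uses the following lemma.

**Lemma 4.** *Let $b=r+y^*$ be an optimal completion with $\lambda^*\ge2n$. Then $G$ has a cycle on which $u_i^2\ge1/(2n^4)$ at every vertex.*

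**Proof of Lemma 4:** By optimality, $g=g(b)$ is supported on $E$. Since $|\sinh t|\ge\cosh t-1$ and $\sigma^2\le n$,

$$\sum_{i,j}|g_{ij}|\ge2(\lambda^*-\sigma^2)\ge\lambda^*.$$

So $g_{kl}\ge\lambda^*/n^2$ for some $k,l$. Call an arc $(i,j)$ *heavy* if $g_{ij}\ge\lambda^*/n^4$. Let $U$ be the set of vertices reachable from $l$ along heavy arcs, including $l$.

As $g$ is skew-symmetric with zero row sums, $\sum_{i\in U,\,j\notin U}g_{ij}=0$. Suppose $k\notin U$. Then this sum contains $g_{lk}\le-\lambda^*/n^2$ and fewer than $n^2$ further terms, each below $\lambda^*/n^4$. This is impossible.

Thus $(k,l)$ lies on a directed cycle of heavy arcs. Its length is at least $3$, because $g_{lk}<0$. For each of its arcs $(i,j)$, equation (6) gives

$$\lambda^*u_i^2\ge u_iu_j\cosh\hat b_{ij}\ge g_{ij}/2\ge\lambda^*/(2n^4).\qquad\square$$

**Proof of Theorem 3:** *Lower bound.* It suffices to prove $\gamma(\mathbf A)\ge c_n(\lambda^*)^{-\tau(G)}$. There are finitely many graphs on $n$ vertices, and $\theta(\lambda)\le\lambda$. Hence Theorem 2 settles the case $\tau(G)=2$ and the case $\lambda^*\le2n$. The latter includes all trees, where $\lambda^*=n$.

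Otherwise, take the cycle $C$ of Lemma 4, and let $F$ be the set of all pairs meeting $C$. If $G$ is a cycle, then $u_iu_j\ge1/(2n^4)$ on $F$. If $\tau(G)=1$, then $u_iu_j\ge1/(2n^2\lambda^*)$ on $F$, because $u_j\ge Q^{-1/2}\ge1/\lambda^*$ for every $j$. In both cases $F$ contains all missing pairs, and $E\cap F$ is a connected spanning subgraph.

Let $\delta=y-y^*$, and take $\eta=\delta-\nabla z$ from (10). As in [7, Lemma 3], close a missing pair $\{k,l\}$ into a cycle by a path of known pairs, here chosen in $E\cap F$. The sum of $\eta$ around this cycle is $\pm\delta_{kl}$. Therefore $\delta_{kl}^2\le n\sum_F\eta_{ij}^2$, and $\|\delta\|^2\le n^3\sum_F\eta_{ij}^2$. Now (10) gives the claim.

*Upper bound.* If $\tau(G)=0$, then $\gamma_G(\Lambda)\le\gamma_G(n)=\mu(G)/n^2$ by Theorem 2(b). For the other types we use the data of Example 1 on a suitable cycle $C$ of $G$. If $0\ne\delta\in W$ and $\eta=\delta-\nabla z$ vanishes on the edges of $C$, then (12) and (8) give

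$$\gamma_G(\Lambda)\le\frac n{\Lambda^2\|\delta\|^2}\sum_{i<j}q_iq_j\eta_{ij}^2.\tag{16}$$

Let $\tau(G)=1$, and let $C$ be a shortest cycle. Some missing pair has an end outside $C$. This is clear if $C$ is a triangle. Otherwise $G$ is triangle-free. Since $C$ is chordless and $G\ne C$, there is a vertex outside $C$, and it is non-adjacent to one of any two consecutive vertices of $C$. Take $\delta=\eta$ supported on this missing pair. As $h\le\Lambda$, inequality (16) gives $\gamma_G(\Lambda)\le n/\Lambda$.

Let $\tau(G)=2$, and take $C$ from Definition 1. If a missing pair lies outside $C$, the same choice gives $\gamma_G(\Lambda)\le n/\Lambda^2$. Otherwise some vertex $k$ outside $C$ has no neighbour on $C$. Let $z$ be the indicator vector of $k$, and let $\delta$ be the restriction of $\nabla z$ to the missing pairs. Then $\|\delta\|^2\ge3$. The matrix $\eta=\delta-\nabla z$ has entries $\pm1$ on the edges at $k$ and vanishes elsewhere. These edges avoid $C$, so (16) gives $\gamma_G(\Lambda)\le n^2/\Lambda^2$. $\square$

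## 4 Comparison with the Logarithmic Least Squares Method

Let $G$ be connected. The *LLSM* completion $\ell(r)\in W$ minimizes $\|r+y\|_c$. Thus $-\ell(r)$ is the $\langle\cdot,\cdot\rangle_c$-orthogonal projection of $r$ onto $W$, and

$$\|r+y\|_c^2-\|r+\ell(r)\|_c^2=\|y-\ell(r)\|_c^2.$$

Lemma 1 therefore gives the exact analogues of (14) and (15) for *LLSM*. The role of $\mu(G)$ and $R_{kl}$ in least squares estimation is well known [22, 8]. Theorem 2 shows that they also govern the nonlinear problem (1).

The two optimal completions coincide for $n\le4$, but not in general [10]. For complete matrices, the corresponding weight vectors are compared in [19]. We regard $y^*$ and $\lambda^*$ as functions of the data $r$, and put $e(r)=y^*(r)-\ell(r)$.

**Theorem 4.** *For a fixed connected graph, $y^*(r)$ is real-analytic. If $\lambda^*(r)\le\Lambda$ and $\lambda^*(r')\le\Lambda$, then with $\omega=r'-r$,*

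$$\|e(r')-e(r)\|_c\le\frac{\kappa(\Lambda)-1}2\,\|\omega+\ell(\omega)\|_c.\tag{17}$$

**Proof of Theorem 4:** By (11) and (4), the Hessian is positive definite on $W$. Analyticity follows from uniqueness and the implicit function theorem.

Put $r_t=r+t\omega$ and $b_t=r_t+y^*(r_t)$ for $0\le t\le1$. By optimality and convexity,

$$\lambda(b_t)\le\lambda((1-t)b_0+tb_1)\le\Lambda.$$

The derivative of $b_t$ is $\xi+\zeta$, where $\xi=\omega+\ell(\omega)$ and $\zeta=\frac d{dt}e(r_t)\in W$. We have $\langle\xi,\zeta\rangle_c=0$. Differentiating the optimality condition gives $H(\xi+\zeta,\zeta)=0$, where $H=H_{b_t}$.

Write $\kappa=\kappa(\Lambda)$. By (11), the symmetric form $H-\frac{\kappa+1}Q\langle\cdot,\cdot\rangle_c$ has norm at most $(\kappa-1)/Q$ with respect to $\|\cdot\|_c$. Hence

$$\frac2Q\|\zeta\|_c^2\le H(\zeta,\zeta)=-H(\xi,\zeta)\le\frac{\kappa-1}Q\|\xi\|_c\|\zeta\|_c.$$

Integration over $t$ proves (17). $\square$

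**Corollary 1.** *Under the same assumptions,*

$$\|y^*(r')-y^*(r)\|\le\frac{\kappa(\Lambda)+1}2\sqrt{\frac n{\mu(G)}}\;\|r'-r\|.$$

*Moreover, with $\lambda^*=\lambda^*(r)$,*

$$\|y^*(r)-\ell(r)\|_c\le\frac{\kappa(\lambda^*)-1}2\sqrt{n(\lambda^*-n)}.\tag{18}$$

**Proof of Corollary 1:** Both $\|\ell(\omega)\|_c$ and $\|\omega+\ell(\omega)\|_c$ are at most $\|\omega\|$. So (17) and (4) give the first bound. For the second, take $r'=0$ in (17), where $e(0)=0$. By (9) at $b=0$,

$$\|r+\ell(r)\|_c^2\le\|r+y^*\|_c^2\le n(\lambda^*-n).\qquad\square$$

For fixed $n$, the right-hand side of (18) is $O((\lambda^*-n)^{3/2})$ as $\lambda^*\to n$.

## 5 Convergence of the method of cyclic coordinates

The algorithm of [7, Section 5] minimizes $f$ exactly in one missing entry at a time, in a fixed cyclic order. Let $y^{(k)}$ be the point reached after $k$ full cycles. Let $g_W(y)$ be the restriction of $g(r+y)$ to the missing pairs, and put

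$$\alpha(\Lambda)=\frac{3\mu(G)}{n\,\theta(\Lambda)^2}.$$

**Theorem 5.** *Let $G$ be connected. For every $y\in W$,*

$$f(y)-\lambda^*\le\frac{\|g_W(y)\|^2}{4\alpha(f(y))},\qquad\|y-y^*\|\le\frac{\|g_W(y)\|}{2\alpha(f(y))}.\tag{19}$$

*For any starting point, put $\Lambda=f(y^{(0)})$ and $M=d\,\kappa(\Lambda)^2/(n\alpha(\Lambda))^2$. Then*

$$\alpha(\Lambda)\|y^{(k)}-y^*\|^2\le f(y^{(k)})-\lambda^*\le\Big(\frac M{M+1}\Big)^k(\Lambda-\lambda^*).$$

**Proof of Theorem 5:** Put $\delta=y^*-y$ and $\alpha=\alpha(f(y))$. Theorem 1 and (4) give

$$\lambda^*\ge f(y)-\|g_W(y)\|\,\|\delta\|+\alpha\|\delta\|^2.$$

Minimizing the right-hand side over $\|\delta\|$ proves the first bound in (19). Theorem 2 gives $f(y)\ge\lambda^*+\alpha\|\delta\|^2$, and adding the two inequalities proves the second.

The rest is the usual error bound argument for coordinate descent (compare [20]). All intermediate points lie in the convex set $\{f\le\Lambda\}$. On this set the Hessian of $f$ has norm at most $2\kappa(\Lambda)/n$, by (11) and (8). Let $\Delta=y^{(k+1)}-y^{(k)}$. Applying (9) and (4) at the end point of each of the $d$ orthogonal steps, we obtain

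$$f(y^{(k)})-f(y^{(k+1)})\ge\alpha(\Lambda)\|\Delta\|^2.$$

Each partial derivative vanishes at the end of its own step, at distance at most $\|\Delta\|$ from $y^{(k+1)}$. Therefore

$$\|g_W(y^{(k+1)})\|^2\le4d\,\kappa(\Lambda)^2\|\Delta\|^2/n^2.$$

Together with (19), this gives

$$f(y^{(k+1)})-\lambda^*\le M\big(f(y^{(k)})-f(y^{(k+1)})\big).$$

Rearranging and iterating proves the rate. The bound on $\|y^{(k)}-y^*\|$ follows from Theorem 2. $\square$

The bounds (19) require only the graph and the Perron eigenvalue and vectors of the current completion. They can serve as a stopping rule for any algorithm for (1).

## 6 An example and van Uden's approximation

**Example 2.** The graph of the $8\times8$ matrix in [7, Example 2] consists of two complete graphs, on $\{1,2,4,6,8\}$ and on $\{1,3,5,7\}$. It has type $2$ and $\mu(G)=1$, and each of its twelve missing pairs has resistance $2/5+2/4=0.9$. The optimal value reported in [7] is $\lambda^*=9.2981$, so $\theta(\lambda^*)^2\approx38.40$.

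By Theorem 2, every completion with eigenvalue at most $\lambda^*+\varepsilon$ satisfies

$$\|y-y^*\|^2\le103\,\varepsilon,\qquad(y_{kl}-y^*_{kl})^2\le24.4\,\varepsilon.$$

For $\varepsilon=10^{-4}$, each missing entry is within a factor $1.051$ of its optimal value.

Van Uden's rule [26] estimates $a_{kl}$ by the geometric mean $\tilde a_{kl}$ of the available products $a_{kj}a_{jl}$. Its accuracy was observed numerically in [7, Section 6], where a justification was left open. We give one for nearly consistent matrices with disjoint missing pairs.

**Corollary 2.** *If no two missing pairs share an object, then for every missing pair*

$$|y^*_{kl}-\log\tilde a_{kl}|\le\frac{n\,(\kappa(\lambda^*)-1)}2\sqrt{\frac{\lambda^*-n}{n-2}}.$$

**Proof of Corollary 2:** All entries $a_{kj}$ and $a_{jl}$ with $j\ne k,l$ are known. Hence $G$ is connected and $R_{kl}\le2/(n-2)$. Differentiating (3) with respect to $y_{kl}$ at the *LLSM* completion gives

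$$n\ell_{kl}=2\ell_{kl}+\sum_{j\ne k,l}(r_{kj}+r_{jl}).$$

Thus $\ell_{kl}=\log\tilde a_{kl}$, and the claim follows from (5) and (18). $\square$

## 7 Conclusion

Connectedness decides whether the eigenvalue-optimal completion is unique. Algebraic connectivity and effective resistance bound how far a nearly optimal completion can be from it, and these bounds are exact for consistent data. At high inconsistency, the cycles of the graph decide which of three orders of deterioration occurs.

We have not optimized the constants $c_n$ and $C_n$ in Theorem 3. The bounds involving $\kappa$ are not claimed to be sharp for inconsistent data. Finding the exact growth in $\lambda^*$ of the Lipschitz constant of $y^*$, graph by graph, is left for future research.

## References

[1] K. Ábele-Nagy, Minimization of the Perron eigenvalue of incomplete pairwise comparison matrices by Newton iteration. *Acta Universitatis Sapientiae, Informatica* 7(2015), 58–71.

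[2] K.Cs. Ágoston and L. Csató, Inconsistency thresholds for incomplete pairwise comparison matrices. *Omega* 108(2022), 102576.

[3] K.Cs. Ágoston and L. Csató, A lexicographically optimal completion for pairwise comparison matrices with missing entries. arXiv:2206.10440.

[4] L. Altenberg, A sharpened condition for strict log-convexity of the spectral radius via the bipartite graph. arXiv:1208.1036.

[5] L. Altenberg, An extension of the Rayleigh quotient to the spectral radius of asymmetric nonnegative matrices. Manuscript, 2019.

[6] B. Aupetit and C. Genest, On some useful properties of the Perron eigenvalue of a positive reciprocal matrix in the context of the analytic hierarchy process. *European Journal of Operational Research* 70(1993), 263–268.

[7] S. Bozóki, J. Fülöp and L. Rónyai, On optimal completion of incomplete pairwise comparison matrices. *Mathematical and Computer Modelling* 52(2010), 318–333.

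[8] L.Á. Calvo and J. Mazurek, Adaptive pairwise preference elicitation for decision support: identifying the best alternative with fewer judgments. arXiv:2611.08123.

[9] G. Crawford and C. Williams, A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29(1985), 387–405.

[10] L. Csató, K.Cs. Ágoston and S. Bozóki, On the coincidence of optimal completions for small pairwise comparison matrices with missing entries. arXiv:2211.07976.

[11] L. Csató and S. Bozóki, Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

[12] M. Fiedler, Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal* 23(1973), 298–305.

[13] M. Fiedler, Numerical range of matrices and Levinger's theorem. *Linear Algebra and its Applications* 220(1995), 171–180.

[14] P.T. Harker, Incomplete pairwise comparisons in the analytic hierarchy process. *Mathematical Modelling* 9(1987), 837–848.

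[15] P.T. Harker, Derivatives of the Perron root of a positive reciprocal matrix: with application to the Analytic Hierarchy Process. *Applied Mathematics and Computation* 22(1987), 217–232.

[16] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966).

[17] J.F.C. Kingman, A convexity property of positive matrices. *The Quarterly Journal of Mathematics* 12(1961), 283–284.

[18] D.J. Klein and M. Randić, Resistance distance. *Journal of Mathematical Chemistry* 12(1993), 81–95.

[19] K. Kułakowski, J. Mazurek and M. Strada, On the similarity between ranking vectors in the pairwise comparison method. *Journal of the Operational Research Society* 73(2022), 2080–2089.

[20] Z.Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications* 72(1992), 7–35.

[21] R.D. Nussbaum, Convexity and log convexity for the spectral radius. *Linear Algebra and its Applications* 73(1986), 59–122.

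[22] B. Osting, C. Brune and S.J. Osher, Optimal data collection for informative rankings expose well-connected graphs. *Journal of Machine Learning Research* 15(2014), 2981–3012.

[23] T.L. Saaty, A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15(1977), 234–281.

[24] S. Shiraishi, T. Obata and M. Daigo, Properties of a positive reciprocal matrix and their application to AHP. *Journal of the Operations Research Society of Japan* 41(1998), 404–414.

[25] H.A. Tekile, M. Fedrizzi and M. Brunelli, Constrained eigenvalue minimization of incomplete pairwise comparison matrices by Nelder–Mead algorithm. *Algorithms* 14(2021), 222.

[26] E. van Uden, Estimating missing data in pairwise comparison matrices. In: Z. Bubnicki, O. Hryniewicz and R. Kulikowski (Eds), *Operational and Systems Research in the Face to Challenge the XXI Century* (Academic Printing House, Warsaw, 2002), II-73–II-80.
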